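# From high-probability privacy to differential privacy in multi-round distributed estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms with unbounded gradients are sometimes shown to be private only with high probability over the sample, which leaves atypical data sets unprotected. We determine, up to a factor that does not depend on the number $R$ of rounds, what it costs to remove this qualification. Take any $R$-round protocol with $n$ records per machine whose privacy fails with probability well below $1/n$. We convert it, machine by machine, into a protocol that is $(\varepsilon',\delta')$-differentially private on every data set, even against a malicious central processor. The conversion adds no rounds, needs no knowledge of the statistical model, and nearly preserves the law of the whole transcript in the presence of Byzantine machines. When the failure probability and $\delta'$ are powers of $1/n$, it multiplies the local sample size by $O(\log(R/\delta')/\varepsilon')$. We also prove that the factor $\log R$ is necessary. Hence the two notions of privacy have the same statistical power, up to a logarithm, for polynomially many rounds, and they separate as the number of rounds grows.

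## 1 Introduction

In distributed estimation, each node machine answers a sequence of requests from a central processor, using the same sensitive records every time. Differential privacy (DP) requires that the whole conversation change little when one record is replaced, whatever the data set. Gradients, Newton directions and local M-estimators usually have unbounded sensitivity, so adding noise to them does not meet this requirement.

Wang, Zhu and Zhu (2024) calibrate the noise in their Byzantine-robust quasi-Newton method to the sensitivity of a typical sample. The resulting privacy holds with high probability over the data. Cai, Xia and Zha (2024) proceed similarly for principal components, and the notion goes back to the random differential privacy of Hall, Rinaldo and Wasserman (2012). Wang, Zhu and Zhu suggest that some trimming would restore strict privacy, but do not develop this.

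We ask whether such a repair is always possible, or whether high-probability privacy lets a distributed protocol achieve something that no differentially private protocol can.

### 1.1 Problem formulation

There are $m$ node machines and a central processor. In each of $R$ rounds, every machine receives a request and returns a message. A machine may reuse its $n$ records and keep a hidden state. An unknown set $\mathcal B$ of machines is Byzantine.

We are given a protocol that is private with high probability. We look for new strategies for the honest machines, using $N$ records each, that are private on all data sets and leave the law of the transcript almost unchanged. The cost of the conversion is the ratio $N/n$.

The closest general results concern a single release. Borgs et al. (2018) extend a pure DP mechanism from a subset of inputs to all inputs. Ghazi et al. (2023), building on Dwork and Lei (2009), turn privacy on the large subsets of the observed data into DP. Linder et al. (2025) construct privacy wrappers for black-box real-valued functions. Bun et al. (2023) convert several distributional notions of stability into DP, and reduce $\delta$ at a nearly quadratic cost in sample size. Blanc, Pires and Pitassi (2025) convert every privacy notion satisfying four axioms at a polynomial cost.

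These results do not apply to the transcript of a protocol, because a machine must answer before it sees the later requests. Applying a conversion in each round and composing leaves a budget of about $\varepsilon'/\sqrt R$ per round. By Theorem 5.1 below, a general conversion at that budget costs a factor of order $\sqrt R$, up to logarithms. We know of no earlier conversion for interactive protocols whose cost is subpolynomial in $R$.

### 1.2 Contributions

Let $\gamma$ denote the probability that privacy fails, as defined in (2.2), and put $L_\gamma=\log\{1/(n\gamma)\}$.

(1) We convert every interactive protocol at the cost
$$
\frac Nn=O\left\{\frac{\log(R/\delta')}{\varepsilon'}\Big(1+\frac{\log(1/\delta')}{L_\gamma}\Big)\right\},
\tag{1.1}
$$
for a fixed original privacy level and $6\le L_\gamma\le n$ (Theorems 4.1 and 4.2). No tail, smoothness or convexity condition is needed, and $\delta'$ may be much smaller than $\gamma$.

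(2) We construct protocols for which every conversion has $N/n=\Omega\{\log(R/\delta')/(\varepsilon' L_\gamma)\}$ (Theorem 5.1). The two bounds differ by a factor $O\{L_\gamma+\log(1/\delta')\}$, which is free of $R$ and $\varepsilon'$. The requirement that $n\gamma$ be small is also necessary (Theorem 5.2).

(3) The conversion preserves the law of the transcript, and with it convergence rates, limit distributions and Byzantine tolerance. Conversely, lower bounds for differentially private protocols transfer to protocols that are private with high probability.

(4) The main tool is Theorem 3.1. It shows that a process which loses probability mass can be renormalized in each of $R$ rounds at a total privacy cost logarithmic in $R$.

### 1.3 Organization

Section 2 defines the two notions of privacy. Section 3 develops the normalization tool, and Section 4 uses it to convert protocols. Section 5 gives the lower bounds. Section 6 discusses what remains open, and Section 7 lists the assumptions. The proofs follow in the Supplementary Materials.

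## 2 Preliminaries

### 2.1 Notations

(1) We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $(M)_n=M(M-1)\cdots(M-n+1)$. Total variation distance is denoted by TV.

(2) A *history* is a sequence $\tau_t=(b_1,z_1,\dots,b_t,z_t)$ of requests $b_u$ and messages $z_u$, with $0\le t\le R$. For a measurable function $V$ from histories to $[0,\infty)$, put
$$
V_t=V(\tau_t),\qquad V_t^-=\int V(\tau_{t-1},b_t,z)\,dz .
$$
We call $V$ a *sub-likelihood* if $V_t^-\le V_{t-1}$ for all histories and requests. It is a *likelihood* if equality always holds and $V_0=1$. Nonnegative linear combinations and finite minima of sub-likelihoods are sub-likelihoods.

(3) A machine's *strategy* assigns a likelihood $G(x)$ to each data set $x\in\mathcal X^n$. It is the product of the conditional densities $g_t(z_t\mid x,\tau_{t-1},b_t)$ of the messages, with any hidden state integrated out.

(4) An *environment* draws each $b_t$ from a kernel given $\tau_{t-1}$. It represents all the other parties. Its kernels and $dz$ define a measure $\mu_t$ on histories of length $t$, and the transcript has density $G(x)$ with respect to $\mu_R$.

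(5) Let $E_t$ be sets of histories of length $t$, such that no member of one is a proper prefix of a member of another. Induction on the rounds gives, for every sub-likelihood $V$,
$$
\sum_t\int_{E_t}V\,d\mu_t\le V_0 .
\tag{2.1}
$$

### 2.2 A brief review of the two privacy frameworks

Two laws $Q,Q'$ are *$(\varepsilon,\delta)$-indistinguishable* if $Q(S)\le e^\varepsilon Q'(S)+\delta$ and $Q'(S)\le e^\varepsilon Q(S)+\delta$ for every event $S$. A strategy is *$(\varepsilon,\delta)$-DP* if, for every environment, its transcripts on any two data sets differing in one record are $(\varepsilon,\delta)$-indistinguishable.

For the weaker notion, fix one population $P$ and one environment. Let $X\sim P^n$, and let $X^l$ be $X$ with its $l$-th record redrawn from $P$. The *privacy defect at level* $\varepsilon$ is
$$
\gamma=\frac1n\sum_{l=1}^n\mathbb E\int\{G(X^l)-e^\varepsilon G(X)\}_+\,d\mu_R .
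\tag{2.2}
$$
If the two transcripts are $(\varepsilon,\delta_0)$-indistinguishable with probability at least $1-\gamma_0$, then $\gamma\le\gamma_0+\delta_0$. Guarantees for the separate transmissions also bound the defect.

**Lemma 2.1.** *Generate the history from $X^l$. Suppose that, for all $l$ and $t$, the laws $g_t(\cdot\mid X^l,\tau_{t-1},b_t)$ and $g_t(\cdot\mid X,\tau_{t-1},b_t)$ are $(\varepsilon_t,\delta_t)$-indistinguishable with probability at least $1-\gamma_t$. Then the defect at level $\sum_t\varepsilon_t$ is at most $\sum_t(\gamma_t+\delta_t)$.*

## 3 Monitored normalization

Trimming a likelihood leaves a sub-likelihood $V$, which lacks the mass $V_{t-1}-V_t^-$ in round $t$. The machine cannot simply stop with the missing probability, because the stopping time may identify the record that caused the trimming. We therefore renormalize, keep track of the accumulated normalization, and stop with a probability that depends smoothly on it.

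Fix $\delta\in(0,1/4]$, and put $\ell=\log(1/\delta)$ and $c=2\log(R/\delta)/\ell$. For a sub-likelihood $V$ with $V_0>0$, define
$$
\Lambda_t=\sum_{u=1}^t\log\frac{V_{u-1}}{V_u^-},\qquad h_t=e^{c(\Lambda_t-\ell)},\qquad H_t=\sum_{u=1}^th_u .
\tag{3.1}
$$
These quantities are known once $b_t$ has arrived. We write $\Lambda_t[V]$ when $V$ needs to be named.

In round $t$, the *monitored strategy* $\Pi[V]$ halts with probability $h_t/(1+H_t)$, read as $1$ if $V_t^-=0$. A halted machine sends a symbol $\bot$ in this and all later rounds. If it does not halt, it draws $z_t$ from the density $V(\tau_{t-1},b_t,\cdot)/V_t^-$. Multiplying $V$ by a constant does not change $\Pi[V]$.

Call $\tau_t$ *live* for $V$ if all the $V_u$ and $V_u^-$ along it are positive. The density of an unhalted history vanishes unless it is live, and then it equals
$$
\pi_t=\frac{V_t}{V_0}\,\frac{e^{\Lambda_t}}{1+H_t}\le\frac{V_t}{\delta V_0}.
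\tag{3.2}
$$
The inequality holds because $c\ge1$ gives $1+h_t\ge e^{\Lambda_t-\ell}$.

**Theorem 3.1** (Stability). *Let $A,B,J$ be sub-likelihoods with*
$$
A_0=1,\qquad B_0\le1,\qquad J_0\le\delta^4/9,\qquad B\le A+J .
$$
*For every $s\in(0,1]$ and every environment, the transcripts of $\Pi[A]$ and $\Pi[A+sB]$ are $(100\,s\log(R/\delta),\,4\delta)$-indistinguishable.*

**Lemma 3.1** (Fidelity). *If $V_0=1$, then for every environment*
$$
\int(V_R-\pi_R)_+\,d\mu_R\le\delta+\Big(1-\int V_R\,d\mu_R\Big).
$$

**Remark 3.1.** The normalizing factors of $A$ and $A+sB$ can differ by order $s$ in any one round, so a direct bound on the privacy loss has order $sR$. The proof instead bounds the total difference by $6s\,\Lambda_t[A+B]$. The machine never runs the process $A+B$, but a change of measure shows that $\Lambda_t[A+B]$ is unlikely to exceed $2\ell$ before halting. The halting rule is a smooth form of the sparse vector technique (see Dwork and Roth, 2014).

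## 4 Differentially private conversion of a distributed protocol

### 4.1 The conversion algorithm

Fix a strategy $G$ on $n$ records, a level $\varepsilon\ge0$, and targets $\varepsilon'\in(0,1]$ and $\delta'\in(0,1/2]$. Set
$$
\delta=\frac{\delta'}{11},\qquad k=\Big\lceil\log_2\frac9{\delta^4}\Big\rceil,\qquad s=\frac{\varepsilon'}{200\log(R/\delta)},\qquad q=\frac{s}{s+2e^\varepsilon}.
\tag{4.1}
$$
The machine now holds $x\in\mathcal X^N$.

#### 4.1.1 Averaging

For $I\subset[N]$ with $|I|\ge n$, let $W_I$ be the average of $G(x_S)$ over all ordered $n$-tuples $S$ of distinct elements of $I$. For $|I|<n$, let $W_I=G(x^\circ)$, where $x^\circ$ is a fixed dummy data set. Each $W_I$ is a likelihood.

#### 4.1.2 Trimming

Define the sub-likelihoods
$$
\kappa_I^{(j)}=\min_{E\subset I,\ |E|\le j}e^{\varepsilon|E|}\,W_{I\setminus E},\qquad
\kappa_I=\sum_{j=0}^k\frac{2^j}{2^{k+1}-1}\,\kappa_I^{(j)} .
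\tag{4.2}
$$
The minimum is taken separately at each history, so a message loses weight when it is likely only because of a few records. This is a deletion version of the extension formula of Borgs et al. (2018). On a random sample, little mass is removed.

**Lemma 4.1.** *Suppose the records are i.i.d. from $P$ and $|I|=M\ge2(n+k)$. If $G$ has defect $\gamma$ at level $\varepsilon$ for $P$ and a given environment, then*
$$
\mathbb E\int(W_I-\kappa_I)\,d\mu_R\le n\gamma\,\exp(4e^\varepsilon nk/M).
$$

#### 4.1.3 Subsampling

Trimming limits how much one record can increase the weight of a history. Subsampling also limits how much it can decrease that weight; Ghazi et al. (2024) use the same principle for a single release. Let
$$
\nu_x=\sum_{I\subset[N]}q^{|I|}(1-q)^{N-|I|}\,\kappa_I .
\tag{4.3}
$$

**Algorithm 1** (Converted strategy of a node machine).

*Input:* the strategy $G$, the data $x\in\mathcal X^N$ and the parameters (4.1). For $t=1,\dots,R$:

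1. Receive $b_t$, and compute $h_t$ and $H_t$ from (3.1) with $V=\nu_x$.
2. With probability $h_t/(1+H_t)$, send $\bot$ now and in all later rounds.
3. Otherwise send $z_t$, drawn from the density proportional to $\nu_x(\tau_{t-1},b_t,\cdot)$.

The central processor follows its original rule and may treat $\bot$ in any way.

### 4.2 Guarantee of privacy on all data sets

**Theorem 4.1.** *Under Assumption 7.1, Algorithm 1 is $(\varepsilon',\delta')$-DP for every strategy $G$ and every $N$.*

**Remark 4.1.** The theorem assumes nothing about the data or about the privacy of $G$. A wrong model, or a mistake in the analysis of $G$, can harm accuracy but cannot harm privacy.

### 4.3 Accuracy with Byzantine machines and an unreliable central processor

Fix any behavior of the Byzantine machines and of the central processor. For $j\notin\mathcal B$, let $\gamma^{(j)}$ be the defect of machine $j$ at level $\varepsilon$ in the *original* protocol.

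**Theorem 4.2.** *Suppose Assumptions 7.1–7.3 hold. There is an absolute constant $C$ with the following property. Let $1\le L\le n$ and*
$$
N\ge Ce^{2\varepsilon}\,n\,\frac{\log(R/\delta')}{\varepsilon'}\Big(1+\frac{\log(1/\delta')}L\Big).
\tag{4.4}
$$
*Let $\mathbb Q$ be the joint law of all messages and the final estimator in the original protocol. Let $\mathbb Q'$ be their law when every honest machine runs Algorithm 1 on $N$ records. Then*
$$
\mathrm{TV}(\mathbb Q,\mathbb Q')\le\sum_{j\notin\mathcal B}\big(\delta'+2e^Ln\gamma^{(j)}\big).
$$

The choice $L=L_\gamma/2$ gives (1.1), with error $\delta'+2\sqrt{n\gamma}$ per machine. The choices $L=\log n$ and $L=1$ give the next two corollaries.

**Corollary 4.1.** *Fix $a>0$ and $\varepsilon$. Suppose that $n\ge3$, that $m,R\le n^a$, and that all defects are at most $n^{-a-3}$. With $N=O(n\log n/\varepsilon')$, the converted strategies are $(\varepsilon',n^{-a-1})$-DP and $\mathrm{TV}(\mathbb Q,\mathbb Q')\le3/n$.*

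**Corollary 4.2** (Reducing $\delta$ under interaction). *Let $\beta\in(0,1)$, and let $G$ be $(1,\beta/(6n))$-DP. There is an $(\varepsilon',\delta')$-DP strategy on $O\{n\log(R/\delta')\log(1/\delta')/\varepsilon'\}$ records whose transcript is within $\beta+\delta'$ of that of $G$ in total variation, for every population and every environment.*

**Remark 4.2.** Algorithm 1 depends neither on the population nor on the attack. Corollary 4.1 therefore holds uniformly over any model and any class of attacks on which the defects are small. For a loss with values in $[0,1]$, the minimax risk under DP with $O(n\log n/\varepsilon')$ records per machine is at most the minimax risk under high-probability privacy with $n$ records, plus $3/n$.

**Remark 4.3.** Theorem 4.5 of Wang, Zhu and Zhu (2024) states high-probability guarantees for five transmissions, with failure probabilities that are adjustable powers of $1/n$. Any such guarantee, read as in Lemma 2.1 and with polynomially small $\delta_t$, supplies the defect bound in Corollary 4.1. Our proofs do not use their theorem.

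## 5 Lower bounds on the local sample size

A single machine suffices for both lower bounds. Given a strategy $G$, a model $\mathcal P$ and an environment, we say that another strategy *simulates* $G$ if their transcripts on i.i.d. data are within total variation $1/4$ for every $P\in\mathcal P$.

**Theorem 5.1.** *Let $2\le L\le n/4$, $\varepsilon'\in(0,1]$ and $0<\delta'\le\varepsilon'^2/\{5\log(8R)\}$. There exist a finite model, an environment with i.i.d. uniform requests, and an $R$-round strategy $G$ on $n$ records with the following properties.*

*(1) For every population in the model, the defect of $G$ at level $0$ satisfies $n\gamma\le e^{-L}$.*

*(2) Every $(\varepsilon',\delta')$-DP strategy on $N$ records that simulates $G$ has*
$$
N\ge\frac{n\log(R/\delta')}{480\,\varepsilon' L}.
$$

**Remark 5.1.** Take $\varepsilon'=1$ and $\gamma=\delta'=n^{-3}$. For polynomially many rounds, the cost of conversion is $O(\log n)$. For $R=\lceil e^{\sqrt n}\rceil$, it is $\sqrt n$ up to a factor $\log n$. The proof adapts the nested-interval argument that Cohen et al. (2024) use for private counting under continual observation. In their problem the data arrive over time. Here the machine sees all its data at the start, so the construction must hide when each record will stop being useful.

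**Theorem 5.2.** *For every $n$, $\varepsilon'$ and $\delta'>0$, there are a finite model and a one-round strategy with defect at most $2/n$ at level $0$, such that every $(\varepsilon',\delta')$-DP strategy simulating it has $N>1/(2\delta')$.*

Thus the dependence on $1/\delta'$ changes from polylogarithmic to linear when $\gamma$ reaches order $1/n$.

## 6 Discussions

For protocols with polynomially many rounds, high-probability privacy with a small enough polynomial defect saves at most a factor $O(\log n/\varepsilon')$ in the local sample size. To show that a rate is attainable under DP up to this factor, it is enough to check privacy for a random replacement in a random sample.

Three questions remain open.

- Our upper and lower bounds differ by a factor $O\{L_\gamma+\log(1/\delta')\}$. In particular, we do not know whether the $\log n$ in Corollary 4.1 is needed.
- Algorithm 1 averages over exponentially many subsets, so our results concern statistical cost and not running time.
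- The conversion does not preserve asymptotic relative efficiency. For a particular estimator, a specially designed clipping rule may be cheaper.

## 7 Assumptions

**Assumption 7.1** (Densities). All spaces are standard Borel. The messages of an honest machine have jointly measurable, finite conditional densities with respect to a $\sigma$-finite measure $dz$ that does not depend on the data.

**Assumption 7.2** (Sampling). The records of an honest machine $j$ are i.i.d. from some population $P_j$. They are independent of the data and random choices of all other parties.

**Assumption 7.3** (Access). Other parties learn about an honest machine's records and random choices only through its messages.

**Remark 7.1.** Assumption 7.1 covers discrete messages and messages with added Gaussian or Laplace noise. The populations $P_j$ may differ. The Byzantine machines and the central processor may collude, know every $P_j$, and read all messages before choosing their own.

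## Supplementary Materials

### S.1 Proof of Lemma 2.1

Let $\varepsilon=\sum_t\varepsilon_t$ and
$$
V_t=\prod_{u\le t}\min\{g_u(z_u\mid X^l,\tau_{u-1},b_u),\ e^{\varepsilon_u}g_u(z_u\mid X,\tau_{u-1},b_u)\}.
$$
Then $V\le\min\{G(X^l),e^\varepsilon G(X)\}$, so the integral in (2.2) is at most $1-\int V\,d\mu_R$. In round $t$, the fraction of mass that $V$ loses is at most $\delta_t$ when the two message laws are indistinguishable, and at most $1$ otherwise. Since $V\le G(X^l)$, the expected loss in that round is at most $\gamma_t+\delta_t$. ∎

### S.2 Proofs of Theorem 3.1 and Lemma 3.1

For a sub-likelihood $V$, let $\widehat V_t=V_te^{\Lambda_t[V]}$ on live histories and $\widehat V_t=0$ elsewhere. Since $V_t^-e^{\Lambda_t}=V_{t-1}e^{\Lambda_{t-1}}$ whenever $V_t^->0$, the function $\widehat V$ is again a sub-likelihood.

**Proof of Theorem 3.1.** Put $F=A+B$. Call a history $\tau_t$ *regular* if, for all $u\le t$,
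$$
J_u<\delta^2A_u/3\qquad\text{and}\qquad\Lambda_u[F]\le2\ell .
\tag{S.1}
$$
The empty history is regular. Call a transcript regular if its completed rounds before any halt form a regular history.

*Step 1: irregular transcripts are rare.* Let $V$ be $A$ or $A+sB$. Then $V_0\ge1$ and $V\le F$, so (3.2) gives $\pi_u\le F_u/\delta$. Consider the first unhalted prefix $\tau_u$ that violates (S.1).

If the first condition fails, then
$$
\pi_u\le(2A_u+J_u)/\delta\le9J_u/\delta^3 .
$$
By (2.1), these prefixes have total probability at most $9J_0/\delta^3\le\delta$.

If the second condition fails and $\pi_u>0$, then $\tau_u$ is live for $F$ and
$$
\pi_u\le e^{-2\ell}\widehat F_u/\delta=\delta\widehat F_u .
$$
By (2.1), these prefixes have total probability at most $\delta F_0\le2\delta$.

Under either strategy, the transcript is therefore irregular with probability at most $3\delta$.

*Step 2: comparison of $A$ and $B$.* On a regular history, $A_u>0$ and $B_u\le2A_u$. Suppose that $\tau_{u-1}$ is regular and that
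$$
F_u^-\ge\delta^2A_{u-1}.
\tag{S.2}
$$
Integrating $B\le A+J$ gives $B_u^-\le A_u^-+J_{u-1}$. Hence
$$
2A_u^-+J_{u-1}\ge F_u^->3J_{u-1}.
$$
It follows that $A_u^->J_{u-1}\ge0$ and $B_u^-\le2A_u^-$.

The second condition in (S.1) implies (S.2) at every round of a regular history. In particular, a regular history is live for both $A$ and $A+sB$.

*Step 3: comparison of the normalizations.* Fix a round $u$ of a regular history. Put
$$
\alpha=A_{u-1}-A_u^-,\qquad\beta=B_{u-1}-B_u^- .
$$
Both are nonnegative, because $A$ and $B$ are each sub-likelihoods. For $r\in[0,1]$, let $A(r)=A_{u-1}-r\alpha$ and $B(r)=B_{u-1}-r\beta$. By Step 2, $B(r)\le2A(r)$ at both endpoints, and hence throughout.

For each $\sigma\in\{0,s,1\}$, the increment of $\Lambda[A+\sigma B]$ in round $u$ is
$$
\int_0^1\frac{\alpha+\sigma\beta}{A(r)+\sigma B(r)}\,dr .
$$
Omitting the argument $r$, we have
$$
\left|\frac{\alpha+s\beta}{A+sB}-\frac\alpha A\right|
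=\frac{s\,|\beta A-\alpha B|}{A(A+sB)}
\le\frac{2s(\alpha+\beta)}A
\le6s\,\frac{\alpha+\beta}{A+B}.
$$
Integrating and summing over rounds gives, on every regular history,
$$
\big|\Lambda_u[A+sB]-\Lambda_u[A]\big|\le6s\,\Lambda_u[F]\le12s\ell .
\tag{S.3}
$$

*Step 4: likelihood ratios.* Put $D=14s\ell$. On a regular history, we compare the three factors of (3.2) under the two strategies. The factors $V_t/V_0$ have ratio $(1+sB_t/A_t)/(1+sB_0)$, which lies between $e^{-2s}$ and $e^{2s}$. By (S.3), the logarithms of $e^{\Lambda_t}$ and of $1+H_t$ differ by at most $D$ and $cD$, respectively. So the values of $\log\pi_t$ differ by at most $2s+D+cD$.

It remains to compare the probabilities of halting in round $t$ after a regular history $\tau_{t-1}$ and a request $b_t$.

Suppose first that (S.2) holds with $u=t$. By Step 2, the two increments of $\Lambda$ differ by
$$
\left|\log\frac{1+sB_{t-1}/A_{t-1}}{1+sB_t^-/A_t^-}\right|\le2s .
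$$
Since $\ell\ge1$, the values of $\Lambda_u$ differ by at most $D$ for all $u\le t$. The logarithms of $h_t/(1+H_t)$ then differ by at most $2cD$.

Suppose next that (S.2) fails. Then $V_t^-/V_{t-1}<\delta^2$ for both strategies, so $\Lambda_t>\Lambda_{t-1}+2\ell$. As $e^{c\ell}=(R/\delta)^2$, we obtain $h_t\ge(R/\delta)^2$ and $h_t\ge(R/\delta)^4h_u$ for $u<t$. Thus $(1+H_{t-1})/h_t\le\delta$, and both halting probabilities lie in $[1/(1+\delta),1]$.

After halting, the two experiments evolve in the same way. On regular transcripts, the likelihood ratio in either direction is therefore at most $(1+\delta)e^{\varepsilon_1}$, where
$$
\varepsilon_1=2s+D+3cD\le100\,s\log(R/\delta).
$$
For a probability $p$, the inequality $p\le(1+\delta)e^{\varepsilon_1}p'$ implies $p\le e^{\varepsilon_1}p'+\delta$. Adding the $3\delta$ from Step 1 proves the theorem. ∎

**Proof of Lemma 3.1.** Histories that are not live carry no mass under $V\,d\mu_R$. Since $\int\widehat V\,d\mu_R\le1$ and $e^{\ell/2}\ge2$,
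$$
\int_{\{\Lambda_R>\ell/2\}}V\,d\mu_R\le\int V(e^{\Lambda_R}-1)\,d\mu_R\le1-\int V\,d\mu_R .
$$
On live histories with $\Lambda_R\le\ell/2$, we have $H_R\le Re^{-c\ell/2}=\delta$. There $\pi_R\ge V_R/(1+\delta)$, so $V_R-\pi_R\le\delta V_R$. Adding the two contributions gives the claim. ∎

### S.3 Proof of Lemma 4.1

For a tuple $S$ not containing $i$, let $S^{l,i}$ be $S$ with its $l$-th entry replaced by $i$. Define
$$
U_i=\frac1{(M)_{n+1}}\sum_{l=1}^n\sum_S\{G(X_{S^{l,i}})-e^\varepsilon G(X_S)\}_+ ,
$$
where $S$ ranges over the ordered $n$-tuples of distinct elements of $I\setminus\{i\}$. By (2.2), $\mathbb E\int U_i\,d\mu_R=n\gamma/M$.

Let $I'\subset I$ have size $M'=M-d$ with $d<k$, and let $i\in I'$. A uniform tuple from $I'$ contains $i$ with probability $n/M'$. Given that it does, it has the law of $S^{l,i}$, where $l$ is uniform on $[n]$ and $S$ is a uniform tuple from $I'\setminus\{i\}$. Therefore, at every history,
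$$
W_{I'}\le\Big\{1+\frac{(e^\varepsilon-1)n}{M'}\Big\}W_{I'\setminus\{i\}}+\frac{(M)_{n+1}}{(M')_{n+1}}\,U_i .
\tag{S.4}
$$

Take $E\subset I$ with $|E|\le k$, and apply (S.4) to its elements in turn. The final coefficient of $W_{I\setminus E}$ is at most $e^{\varepsilon|E|}$. If $i$ is deleted after $d$ other elements, the coefficient of $U_i$ is
$$
\prod_{r=0}^{d-1}\frac{M-r+(e^\varepsilon-1)n}{M-r-n-1}
=\prod_{r=0}^{d-1}\Big(1+\frac{e^\varepsilon n+1}{M-r-n-1}\Big)
\le\exp(4e^\varepsilon nk/M),
$$
because $M-r-n-1\ge M/2$. Simultaneously for all such $E$, we get
$$
W_I-e^{\varepsilon|E|}W_{I\setminus E}\le\exp(4e^\varepsilon nk/M)\sum_{i\in I}U_i .
$$
The right side thus bounds $W_I-\kappa_I^{(k)}$, which is at least $W_I-\kappa_I$. Integrate and take expectations. ∎

### S.4 Proof of Theorem 4.1

Let $x$ and $x'$ differ in record $i$. Let $I$ contain each element of $[N]\setminus\{i\}$ independently with probability $q$. On the data set $x$, define
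$$
A=\mathbb E_I\,\kappa_I,\qquad B=\frac{\mathbb E_I\,\kappa_{I\cup\{i\}}}{2e^\varepsilon},\qquad J=\frac{\mathbb E_I\,W_{I\cup\{i\}}}{2^{k+1}-1}.
$$
These are sub-likelihoods with $A_0=1$, $B_0\le1$ and $J_0\le2^{-k}\le\delta^4/9$.

Restricting the minimum in (4.2) to sets that contain $i$ gives
$$
\kappa^{(j)}_{I\cup\{i\}}\le e^\varepsilon\kappa_I^{(j-1)}\qquad(j\ge1).
$$
Consecutive weights in (4.2) have ratio $2$, and the term $j=0$ is bounded by $J$. Hence $B\le A+J$.

By (4.1) and (4.3), $\nu_x=(1-q)(A+sB)$. Theorem 3.1 shows that $\Pi[\nu_x]$ and $\Pi[A]$ are $(\varepsilon'/2,4\delta)$-indistinguishable. The function $A$ does not involve record $i$, so the same holds for $\Pi[\nu_{x'}]$ and $\Pi[A]$. Combining the two comparisons gives the parameters $\varepsilon'$ and $4\delta(1+e^{1/2})\le\delta'$. ∎

### S.5 Proof of Theorem 4.2

Let $M_0=\max\{2(n+k),\,4e^\varepsilon nk/L\}$. For a large enough $C$, condition (4.4) implies $qN\ge2M_0$. Let $I$ be a random subset of $[N]$ with the law in (4.3). Chernoff's bound gives
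$$
\mathbb P(|I|<M_0)\le e^{-qN/8}\le e^{-k/2}\le\delta .
$$

*One machine.* Fix $j\notin\mathcal B$. By Assumptions 7.2 and 7.3, the rest of the original protocol acts on machine $j$ as an environment. Let $\mu_R$ be its measure. Let $\bar G_j$ and $\bar\pi_j$ be the original likelihood and the density (3.2) of Algorithm 1, each averaged over the machine's records. Put
$$
\nu'_X=\mathbb E_I\big[\kappa_I\,\mathbb I(|I|\ge M_0)\big],\qquad\eta=\delta+e^Ln\gamma^{(j)} .
$$
We have $\nu'_X\le\nu_X$. We also have $\mathbb E\nu'_X\le\bar G_j$, because $\kappa_I\le W_I$. Lemma 4.1 gives $\mathbb E\int\nu'_X\,d\mu_R\ge1-\eta$, and Lemma 3.1 then gives $\mathbb E\int(\nu_X-\pi_R)_+\,d\mu_R\le\delta+\eta$. Since
$$
\min(\bar\pi_j,\bar G_j)\ge\mathbb E\nu'_X-\mathbb E(\nu_X-\pi_R)_+ ,
$$
we conclude that
$$
\int\min(\bar\pi_j,\bar G_j)\,d\mu_R\ge1-3\delta-2e^Ln\gamma^{(j)} .
\tag{S.5}
$$

*All machines.* Form a reference measure on global transcripts, using $dz$ for the honest messages and the kernels of the other parties for everything else. By independence, $\mathbb Q$ has density $\prod_{j\notin\mathcal B}\bar G_j$. On transcripts where no honest machine halts, $\mathbb Q'$ has density $\prod_{j\notin\mathcal B}\bar\pi_j$. With $\omega_j=\min(1,\bar\pi_j/\bar G_j)$,
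$$
\mathrm{TV}(\mathbb Q,\mathbb Q')\le\mathbb E_{\mathbb Q}\Big(1-\prod_{j\notin\mathcal B}\omega_j\Big)\le\sum_{j\notin\mathcal B}\mathbb E_{\mathbb Q}(1-\omega_j).
$$
Each $\mathbb E_{\mathbb Q}\,\omega_j$ equals the integral in (S.5), and $3\delta\le\delta'$. ∎

### S.6 Proof of Theorem 5.1

*The model.* Let $K$ be a large integer and $\rho=4L/n$. Let $\Omega$ be the set of maps $b:[K]\to[K]$. The requests are i.i.d. uniform on $\Omega$. The parameter is $f=(f_1,\dots,f_R)$, with $f_t:\Omega\to[K]$.

Under $P_f$, a record is blank with probability $1-\rho$. Otherwise it consists of a uniform label $a\in[K]$, an independent uniform vector $v\in[K]^R$, and a list of the values $f_t(b)$ for all pairs $(t,b)$ with $b(a)\ne v_t$.

In round $t$, the strategy $G$ reports the value for $(t,b_t)$ from the first record that lists it, and reports $1$ if there is none. We call the answer *correct* if it equals $f_t(b_t)$.

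*The defect.* A nonblank record lists all $R$ requested values with probability at least $1-R/K$. Redrawing one record changes the answers only if one of its two versions is nonblank and the other $n-1$ records miss a requested value. Thus, for large $K$,
$$
n\gamma\le2n\rho\{(1-\rho)^{n-1}+R/K\}\le8L(e^{-3L}+R/K)\le e^{-L}.
$$

*Reduction to two cases.* Put $d=\lfloor\log_8R\rfloor$ and $g=\lfloor1/\varepsilon'\rfloor$. We show that every DP strategy simulating $G$ satisfies
$$
10\rho N\ge\max\Big\{dg,\ \frac{\log(1/\delta')}{2\varepsilon'}\Big\}.
\tag{S.6}
$$
Since $\delta'\le1/10$, the right side is at least $\log(R/\delta')/(12\varepsilon')$, which proves the theorem.

Suppose (S.6) fails. Then $N$ is bounded independently of $K$, and the $o(1)$ terms below tend to zero as $K\to\infty$, uniformly over such strategies.

Draw $f$ uniformly. Give a label to each of the $N$ positions, blank or not, and condition on the labels being distinct. This event has probability $1-o(1)$. Call the resulting experiment $\mathbb P_0$, and let $T$ be the first round with an incorrect answer. Simulation gives, for large $K$,
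$$
\mathbb P_0(T\le R)\le1/4+e^{-4L}+o(1)\le0.26 .
\tag{S.7}
$$
By Markov's inequality, with probability at least $0.9$ there are at most $10\rho N$ nonblank records.

We use group privacy: if two data sets differ in at most $r$ records, the probabilities $p,p'$ of any event satisfy
$$
p\le e^{r\varepsilon'}p'+\delta'\sum_{i=0}^{r-1}e^{i\varepsilon'}.
\tag{S.8}
$$
We apply it conditionally on $f$, the requests and the two data sets, and then average.

*Case 1: $10\rho N<\log(1/\delta')/(2\varepsilon')$.* On the all-blank data set, the first answer is correct with probability at most $1/K$. By (S.8), it is correct under $\mathbb P_0$ with probability at most
$$
0.1+o(1)+\sqrt{\delta'}/\varepsilon'<0.5 .
$$
This contradicts (S.7).

*Case 2: $10\rho N<dg$.* To *disable* a record with label $a$ from round $t$, replace $v_u$ by $b_u(a)$ for all $u\ge t$, and update its list accordingly. This operation has two properties.

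(i) Disabling further records from round $t$ does not change the joint law of $f$, the data and $b_1,\dots,b_{t-1}$. Indeed, the labels are distinct, so the newly used coordinates $b_u(a)$ are uniform and independent of everything else in this collection. In particular, the probability of $\{T<t\}$ does not change.

(ii) If all nonblank records are disabled in round $t$, none of them lists $f_t(b_t)$. The answer in that round is then correct with probability at most $1/K$.

We construct experiments $\mathbb P_i$ and nested intervals of rounds $\mathcal T_i$, for $0\le i\le d$, starting with $\mathcal T_0=[8^d]$. Put
$$
p_i=\mathbb P_i(T\in\mathcal T_i),\qquad w_i=\mathbb P_i(T<\min\mathcal T_i).
$$
Split $\mathcal T_i$ into eight equal intervals, and let $\mathcal T_{i+1}$ be the one least likely to contain $T$ under $\mathbb P_i$. Obtain $\mathbb P_{i+1}$ by disabling the next $g$ nonblank records, or all that remain, from round $\min\mathcal T_{i+1}$. By (S.8) and (i),
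$$
p_{i+1}\le e\,(p_i/8+g\delta'),\qquad w_{i+1}\le w_i+p_i .
$$

The last interval is a single round $t$. We have $w_0=0$ and $p_0\le0.26$, and the condition on $\delta'$ gives $dg\delta'\le0.1$. Therefore
$$
\mathbb P_d(T\le t)=w_d+p_d\le\sum_{i=0}^dp_i\le\frac{0.26+0.1e}{1-e/8}<0.81 .
$$
On the other hand, with probability at least $0.9$, all nonblank records are disabled in round $t$ under $\mathbb P_d$. By (ii), $\mathbb P_d(T\le t)\ge0.9-1/K$. This is a contradiction for large $K$. ∎

### S.7 Proof of Theorem 5.2

For $f:[K]\to[K]$, let $P_f$ be uniform on the graph of $f$. Let $G$ release the lexicographically smallest record. Its outputs on $X$ and $X^l$ differ only if record $l$ is the unique minimum of one of the two data sets. Hence $\gamma\le2/n$.

Draw $f$ uniformly. The output $O$ of a simulating strategy lies on the graph with probability at least $3/4$. It lies on the graph without being one of the $N$ records with probability at most $1/K$. Comparing with the data set in which record $i$ is redrawn gives $\mathbb P(O=X_i)\le e^{\varepsilon'}/K+\delta'$. Thus
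$$
3/4\le1/K+N(e^{\varepsilon'}/K+\delta').
$$
For large $K$, this fails for every $N\le1/(2\delta')$. ∎
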